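# Sampling Without Positions: Optimal Simulations of Query Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A query algorithm for a symmetric function of $n$ variables may as well sample its input without replacement. Bar-Yossef, Kumar, and Sivakumar showed that if it makes $O(\sqrt n)$ queries, it can even be run on independent samples whose positions are hidden. We determine the cost of hiding the positions beyond this range.

For decision problems, and more generally for promise functions, we find the worst-case cost up to a constant factor, for every alphabet size and every query complexity $k\le n/2$. Over large alphabets it is $\Theta(k+k^2/\sqrt n)$ for $k\le n^{3/4}$, and it grows to $\Theta(n\log^2 n)$ at $k=n/2$. In particular, $O(k^{4/3})$ samples always suffice, and the exponent $4/3$ is optimal.

The algorithm runs the query algorithm on a *signed* distribution of samples. No ordinary simulation is as efficient: there is an approximation problem, even one with the sunflower property, that needs only $O(\sqrt n)$ queries but $\Omega(n)$ samples.

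## 1 Introduction

There are two standard models for sampling a large input $x\in A^n$. In the query model, the algorithm chooses positions and reads the letters stored there. In the statistical model, it receives independent draws from the empirical distribution of $x$ and never learns where they came from. When $x$ matters only as a multiset, the models differ in one respect. A query algorithm that sees a letter twice knows whether it has found two copies of the letter or has visited one copy twice. A statistical algorithm does not.

Bar-Yossef, Kumar, and Sivakumar [BKS01] call algorithms of the second kind *variable-oblivious*. Their lower bounds for symmetric functions rest on two simulations of a $k$-query algorithm by $O(k)$ independent samples. The first is variable-oblivious and requires $k=O(\sqrt n)$. The second works for $k$ up to about $n/2$, but it looks at the positions. In this paper we ask how many samples are needed in the second range if the positions are hidden.

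**Main contributions.**

Let $d=\min(|A|,n)$ and $k\le n/2$, and define

$$M=1+\frac{\log d}{\log (n/k)},\qquad \Phi=k+nM\log\Big(1+\frac{\sqrt d\,k^2}{n^2}\Big),\qquad \Psi=nM\log\Big(2+\frac{dk^2}{n^2}\Big).$$

Our main result is that every symmetric promise function of query complexity $k$ can be computed from $O(\Phi)$ variable-oblivious samples. This is optimal for all $n$, $k$, and $d$, already for Boolean outputs. The upper bound extends to additive, relative, and ratio approximations, at the price of a factor doubly logarithmic in the number of possible outputs.

The bound does not extend to general approximation notions. Once $k$ exceeds a constant multiple of $n/\sqrt d$, their worst-case cost jumps to $\Theta(\Psi)$. This holds even under the sunflower property of [BKS01], which says that all conflicts between inputs are witnessed by pairs. For $d=n$ the worst-case costs are as follows, up to constant factors. Here $K$ is a large constant.

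| Queries | Promise functions | General approximations |
|---|---|---|
| $k\le\sqrt n/4$ (known) | $k$ | $k$ |
| $K\sqrt n\le k\le n^{3/4}$ | $k^2/\sqrt n$ | $n\log(k^2/n)$ |
| $k=n^\alpha$, fixed $\alpha\in(3/4,1)$ | $n\log n$ | $n\log n$ |
| $k=n/2$ | $n\log^2n$ | $n\log^2 n$ |

**Techniques.**

A letter of multiplicity $m$ appears a binomial number of times in a sample without replacement, and a Poisson number of times in a sample with replacement, once the sample sizes are suitably randomized. There is a kernel, independent of $m$, that converts the second law exactly into the first. Some of its entries are negative.

To compute a promise function we need only estimate the output probabilities of the query algorithm, so negative entries are acceptable. The difficulty is that the product of the kernels over all letters can have exponentially large total variation. We show that the variance of the resulting estimator is nevertheless bounded. This is done in Section 4.

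For the largest values of $k$ we instead truncate the kernel to a genuine Markov kernel, using a bound on the roots of real-rooted polynomials. This is done first, in Section 3.

Section 5 derives consequences, and Section 6 proves the matching lower bounds. Section 7 reviews earlier work, and Section 8 lists open problems.

## 2 Preliminaries

In this section we define the two complexity measures and set up the estimators used throughout. Logarithms are natural, $\mathrm{TV}$ denotes variational distance, and $\|X\|=(E|X|^2)^{1/2}$ for a random variable $X$. All implied constants are absolute. We assume $d\ge2$ and $1\le k\le n/2$.

### 2.1 Symmetric Problems

We fix the error parameter in the approximation notion of [BKS01] and omit it from the notation.

**Definition 2.1 (Symmetric problem)** *Let $A$ and $B$ be finite sets. A* symmetric problem *assigns to each $x\in A^n$ a nonempty set $C(x)\subseteq B$ of valid answers, which is unchanged when the entries of $x$ are permuted.*

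*(1) It is a* promise function *if each $C(x)$ is either a singleton or all of $B$.*

*(2) It has the* sunflower property *if every pairwise intersecting collection of sets $C(x)$ has a common element.*

Every problem with $B=\{0,1\}$ is a promise function, and every promise function has the sunflower property.

**Definition 2.2 (Query and sample complexity)** *$R(C)$ is the least worst-case number of queries with which a randomized decision tree solves $C$ with error below $1/10$ on every input. $S(C)$ is the least $s$ for which an algorithm solves $C$ with error below $1/3$ on every input, given only the values $x_{i_1},\dots,x_{i_s}$ at independent uniform positions.*

For promise functions the two error constants are immaterial, by majority voting. We use the following fact.

**Lemma 2.3 ([BKS01], Lemma 4.8)** *If $R(C)\le k$, then $C$ can be solved with error below $1/10$ from the values at $k$ positions drawn uniformly without replacement.*

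We call this sequence of values a *$W_k$-sample*.

### 2.2 Independent Counts

Let $m_a$ be the multiplicity of the letter $a$ in $x$. At most $d$ multiplicities are nonzero. A *Poisson sample of rate $\lambda$* consists of $\mathrm{Poi}(\lambda n)$ independent samples. Its letter counts $N_a\sim\mathrm{Poi}(\lambda m_a)$ are independent.

In the upper bounds we may assume $k\ge300$. Indeed, if $n<600$ then $O(1)$ samples reveal all the multiplicities. Otherwise, raising $k$ to $300$ changes $\Phi$ and $\Psi$ by at most a constant factor. Put

$$p=\frac{6k}{5n}\le\frac35,\qquad q=1-p .$$

Suppose that each position of $x$ is kept independently with probability $p$. The resulting letter counts $Y_a\sim\mathrm{Bin}(m_a,p)$ are independent. By the Chernoff bound, $\sum_aY_a\ge k$ except with probability $e^{-k/60}<1/100$. Conditioned on this event, $k$ draws without replacement from the multiset $Y$ form a $W_k$-sample. Our task is therefore to pass from $(N_a)$ to $(Y_a)$.

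### 2.3 Unbiased Estimation from a Poisson Count

Let $\mathcal E$ be the class of functions $F(w)=\int e^{\tau w}\,d\mu(\tau)$, where $\mu$ is a compactly supported complex measure on $\mathbf C$. It is closed under sums and products, and it contains the polynomials by Cauchy's formula. Write $\partial$ for differentiation. For $F\in\mathcal E$ and an integer $N\ge0$ define

$$\widehat F(N)=\big((1+\partial/\lambda)^NF\big)(0).$$

The next identity is classical (see, e.g., [AKK03]). Let $Z$ be a standard complex Gaussian, so that $|Z|^2$ is exponential with mean $1$.

**Lemma 2.4** *Let $N\sim\mathrm{Poi}(\lambda m)$ and $\zeta=\sqrt{m/\lambda}\,Z$. For every $F\in\mathcal E$,*

$$E\,\widehat F(N)=F(m),\qquad \|\widehat F(N)\|^2=\|F(m+\zeta)\|^2=\sum_{r\ge0}\frac{|F^{(r)}(m)|^2}{r!}\Big(\frac m\lambda\Big)^r .$$

**Proof.** For $F(w)=e^{\tau w}$ we have $\widehat F(N)=(1+\tau/\lambda)^N$, whose mean is $e^{\tau m}$. Moreover,

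$$E\big[(1+\tau/\lambda)^N(1+\bar\sigma/\lambda)^N\big]=e^{m(\tau+\bar\sigma)+m\tau\bar\sigma/\lambda}=E\big[e^{\tau(m+\zeta)}\,\overline{e^{\sigma(m+\zeta)}}\big].$$

Integrating over $\tau$ and $\sigma$ gives the first two equalities. The last follows by expanding $F$ around $m$, since the powers of $Z$ are orthogonal and $E|Z|^{2r}=r!$. □

We often use $Ee^{|Z|^2/2}=2$. Together with $2a|\zeta|\le2a^2m/\lambda+|Z|^2/2$, it gives

$$\|e^{a|\zeta|}\|\le\sqrt2\,e^{a^2m/\lambda}.\tag{1}$$

**Definition 2.5 (Signed kernel)** *For complex $w$ and an integer $j\ge0$, let $P_w(j)=\binom wjp^jq^{w-j}$. Define $\nu_N(j)=\widehat F(N)$, where $F(w)=P_w(j)$.*

For an integer $m\ge 0$, $P_m$ is the law $\mathrm{Bin}(m,p)$. By Lemma 2.4, $E\nu_N=P_m$ when $N\sim\mathrm{Poi}(\lambda m)$. Since $\sum_jP_w(j)z^j=(q+pz)^w$, we have

$$\sum_{j\ge0}\nu_N(j)z^j=\Big(1+\frac{\log(q+pz)}\lambda\Big)^N\qquad(|z|<q/p).$$

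Thus $\nu_0$ is the point mass $\delta_0$. If $p<1/2$, every $\nu_N$ is a finite signed measure of total mass one.

## 3 A General Simulation via Real-Rootedness

In this section we give a simulation that applies to every symmetric problem. It always uses $\Omega(n)$ samples, but it will be optimal for promise functions when $k$ is large.

**Theorem 3.1** *From a Poisson sample of rate $O(\Psi/n)$ one can generate a count vector whose law is within variational distance $1/100$ of the law of $(Y_a)$. Consequently, every symmetric problem with $R(C)\le k$ has $S(C)=O(\Psi)$.*

We first show that $\nu_N(j)$ is positive until $j$ is close to $N/\lambda$. We then cut the kernel at that point and bound the error. Throughout this section $\lambda\ge3600$.

We need the barrier method of Batson, Spielman, and Srivastava [BSS12]. Let $f$ be a nonconstant polynomial with real roots $r_i$, and let $\varphi>0$. Let $\mathrm{smin}_\varphi(f)$ be the unique $v<\min_i r_i$ with $\sum_i1/(r_i-v)=\varphi$. Lemmas 3.7 and 3.8 of [MSS14] state that $(1-\partial)f$ is real-rooted and that

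$$\mathrm{smin}_\varphi\big((1-\partial)f\big)\ge\mathrm{smin}_\varphi(f)+\frac1{1+\varphi}.\tag{2}$$

**Lemma 3.2** *Let $j\ge1$, $0\le u\le3/5$, and $F(w)=\binom wj(1-u)^w$. Then $\widehat F(N)>0$ whenever*

$$N\ge\theta_j:=(j-\tfrac12)\lambda+3j\sqrt\lambda .$$

**Proof.** Put $\ell=\lambda+\log(1-u)\in(0,\lambda]$. For any polynomial $Q$,

$$(1+\partial/\lambda)\big[(1-u)^wQ\big]=(\ell/\lambda)(1-u)^w(1+\partial/\ell)Q .$$

Substitute $w=-v/\ell$. Then $\widehat F(N)$ is a positive multiple of $(-1)^jf_N(0)$, where

$$f_N(v)=(1-\partial)^N\prod_{i=0}^{j-1}(v+i\ell).$$

Since $f_N$ is monic and real-rooted, it suffices to show that its roots are positive.

Take $\varphi=\lambda^{-1/2}$. Then $\mathrm{smin}_\varphi(f_0)\ge-(j-1)\lambda-j\sqrt\lambda$. By (2), $\mathrm{smin}_\varphi(f_N)\ge0$ as soon as $N\ge(1+\varphi)\big((j-1)\lambda+j\sqrt\lambda\big)$. The last expression is at most $\theta_j$. □

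Let $G_j(w)=1-\sum_{i<j}P_w(i)$. Differentiating with respect to $p$ shows that, for $j\ge1$,

$$G_j(w)=j\binom wj\int_0^pu^{j-1}(1-u)^{w-j}\,du.\tag{3}$$

Let $J=J(N)$ be the largest $j\ge 1$ with $\theta_j\le N$, or $1$ if there is none. Given $N$, define a random variable $Y'\in\{0,\dots,J\}$ by

$$\Pr(Y'\ge j\mid N)=\widehat G_j(N)\qquad(0\le j\le J).$$

This is a probability distribution. For $J=1$ this follows from $\nu_N(0)=(1+(\log q)/\lambda)^N\in(0,1]$. For $J\ge2$, Lemma 3.2 gives $\nu_N(j)>0$ for $1\le j<J$, and together with (3) it gives $\widehat G_J(N)>0$. Note that $Y'=0$ when $N=0$.

**Lemma 3.3** *Let $N\sim\mathrm{Poi}(\lambda m)$, and let $\Delta_m$ be the variational distance between the law of $Y'$ and $P_m$. There is a constant $c>0$ such that:*

*(1) if $1\le m\le\sqrt\lambda/12$, then $\Delta_m=O(m^3p^2e^{-\lambda/(100m)})$;*

*(2) if $m\ge5$, then $\Delta_m\le p^{cm}+O(m^3p^2e^{-\lambda m/500})$.*

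**Proof.** Put $e_j=|\Pr(Y'\ge j)-G_j(m)|$. We have $\Pr(Y'\ge j)=E[\widehat G_j(N)\mathbf 1_{J\ge j}]$ and $E\widehat G_j(N)=G_j(m)$. Hence $e_0=e_1=0$. By Cauchy–Schwarz, and since $G_{m+1}(m)=0$,

$$e_j\le\|\widehat G_j(N)\|\Pr(J<j)^{1/2},\qquad e_{m+1}\le\|\widehat G_{m+1}(N)\|\Pr(J>m)^{1/2}.$$

For any cutoff $j_0$,

$$\Delta_m=\sum_j\big(P_m(j)-\Pr(Y'=j)\big)_+\le G_{j_0}(m)+2\sum_{j=2}^{j_0}e_j.\tag{4}$$

We next bound the norms. For $j\le m$ let $h_j=\sum_{i<j}1/(m-i)$. Then $|\binom{m+\zeta}j|\le\binom mje^{h_j|\zeta|}$. Also, $|(1-u)^\zeta|\le e^{|\zeta|}$ for $0\le u\le 3/5$. So (3) gives, for $2\le j\le m$,

$$|G_j(m+\zeta)|\le G_j(m)\,e^{(h_j+1)|\zeta|}\le m^2p^2e^{(h_j+1)|\zeta|}.$$

Since $(m+1)\binom{m+\zeta}{m+1}=\zeta\binom{m+\zeta}m$, it also gives $|G_{m+1}(m+\zeta)|\le2p^2e^{(h_m+2)|\zeta|}$.

*Proof of part (1).* Take $j_0=m+1$. We have $(h_m+2)^2\le(3+\log m)^2\le9m$. Lemma 2.4 and inequality (1) give $\|\widehat G_j(N)\|=O(m^2p^2)$ for $2\le j\le m+1$. Moreover, $\theta_m\le(m-\frac14)\lambda$ and $\theta_{m+1}\ge(m+\frac12)\lambda$. Hence

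$$\Pr(J\ne m)\le\Pr(|N-\lambda m|\ge\lambda/4)\le2e^{-\lambda/(48m)},$$

and the claim follows from (4).

*Proof of part (2).* Take $j_0=\lceil3m/4\rceil$. Then $h_{j_0}\le4$, so $\|\widehat G_j(N)\|\le\sqrt2m^2p^2e^{25m/\lambda}$ for $2\le j\le j_0$. Since $\theta_{j_0}\le0.9\lambda m$, we have $\Pr(J<j_0)\le e^{-\lambda m/200}$.

By the Chernoff bound, $G_{j_0}(m)\le e^{-m\,\mathrm{KL}(3/4\,\|\,p)}$. The ratio $\mathrm{KL}(3/4\,\|\,p)/\log(1/p)$ is positive and continuous on $(0,3/5]$, and it tends to $3/4$ at $0$. It is therefore at least some $c>0$. The claim follows from (4). □

**Proof of Theorem 3.1.** For a large constant $K_1$, set

$$M_1=\max\Big(5,\Big\lceil\frac{\log(200d)}{c\log(1/p)}\Big\rceil\Big),\qquad\lambda=K_1M_1\big(M_1+\log(2+dp^2)\big).$$

For $1\le m\le M_1$, part (1) of Lemma 3.3 gives $\Delta_m=O(M_1^3e^{-K_1M_1/100}/d)$. For $m>M_1$, part (2) gives $\Delta_m\le1/(200d)+O(p^2e^{-\lambda/1000})$. Both bounds are at most $1/(100d)$ if $K_1$ is large. Applying the kernel independently to each letter therefore incurs total error at most $1/100$.

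Next, $M_1=O(M)$ and

$$M=3+\frac{\log(dk^2/n^2)}{\log(n/k)}=O\big(\log(2+dk^2/n^2)\big).$$

Hence $\lambda n=O(\Psi)$.

To solve $C$, draw $k$ letters without replacement from the simulated multiset and apply Lemma 2.3. Give up if the multiset is too small, or if the Poisson sample size exceeds $100\lambda n$. The total error is below $1/10+3/100$. □

## 4 Signed Simulations for Promise Functions

The simulation of Section 3 produces an actual sample. In this section we show that expectations over a $W_k$-sample can be estimated much more cheaply.

**Theorem 4.1 (Main theorem)** *Let $T$ map $A^k$ into the unit ball of a finite-dimensional Euclidean space. From $O(\Phi)$ variable-oblivious samples one can estimate the expectation of $T$ on a $W_k$-sample to within distance $1/10$, with probability at least $9/10$. Consequently, every symmetric promise function with $R(C)\le k$ has*

$$S(C)=O\left(k+n\Big(1+\frac{\log d}{\log(n/k)}\Big)\log\Big(1+\frac{\sqrt d\,k^2}{n^2}\Big)\right).$$

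The estimator integrates $T$ against the product of the signed measures $\nu_{N_a}$. For a letter of multiplicity $m$, the measure $\nu_N$ fluctuates both on the possible counts $j\le m$ and on the impossible counts $j>m$. Section 4.1 shows that only fluctuations of the second kind accumulate over the letters, provided those of the first kind stay below a fixed constant. Section 4.2 bounds both kinds.

The dominant term comes from letters that occur once but are assigned count two. This term accounts for the cost $\sqrt d\,k^2/n$. Once that cost exceeds $n$, we suppress the term by adding an unbiased estimator of zero, constructed in Section 4.3.

### 4.1 Products of Random Signed Measures

Let $\nu$ be a random signed measure on the nonnegative integers, with total mass one and mean $P_m$. Write $\nu(g)=\sum_j\nu(j)g(j)$. Let $\sigma_j$ be the standard deviation of $\nu(j)$, and define

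$$\chi(\nu)=\sum_{j\le m}\frac{\sigma_j^2}{P_m(j)},\qquad\tau(\nu)=\sum_{j>m}\sigma_j .$$

**Lemma 4.2** *Let $\nu^1,\dots,\nu^r$ be independent random signed measures of this kind, with $\chi(\nu^i)\le1/2$ and $\tau(\nu^i)<\infty$. For every function $T$ with values in a Euclidean unit ball,*

$$E\,\big|(\nu^1\otimes\dots\otimes\nu^r)(T)\big|^2\le\exp\Big(8\sum_i\tau(\nu^i)^2\Big).$$

**Proof.** Consider one factor $\nu$, with mean $P=P_m$. Its total variation has a finite second moment, since $\sum_j\|\nu(j)\|<\infty$. For a bounded real function $g$, put $\tilde g=g-P(g)$. As $\nu$ has mass one,

$$\nu(g)-P(g)=\sum_{j\le m}(\nu(j)-P(j))\,\tilde g(j)+\sum_{j>m}\nu(j)\,\tilde g(j).$$

The Minkowski and Cauchy–Schwarz inequalities give

$$\mathrm{Var}\,\nu(g)\le2\chi\,P(\tilde g^2)+2\tau\sum_{j>m}\sigma_j\tilde g(j)^2 .$$

Now use $2\chi\le1$ and $\tilde g(j)^2\le2g(j)^2+2P(g^2)$, and add $P(g)^2$ to both sides. We obtain

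$$E\,\nu(g)^2\le\Lambda(g^2),\qquad\text{where }\Lambda=(1+4\tau^2)P+4\tau\sum_{j>m}\sigma_j\delta_j.\tag{5}$$

The positive measure $\Lambda$ has mass $1+8\tau^2$ and does not depend on $g$.

Let $T$ be real-valued. Condition on $\nu^2,\dots,\nu^r$ and apply (5) to $g(j)=(\nu^2\otimes\dots\otimes\nu^r)(T(j,\cdot))$. By induction on $r$,

$$E\,\big[(\nu^1\otimes\dots\otimes\nu^r)(T)\big]^2\le(\Lambda^1\otimes\dots\otimes\Lambda^r)(T^2).$$

For vector-valued $T$, sum this inequality over the coordinates. The right side is then at most $\prod_i(1+8\tau(\nu^i)^2)$. □

### 4.2 Fluctuations of a Single Letter

By Lemma 2.4, bounding $\chi$ amounts to comparing a binomial law with one that has a complex number of trials.

**Lemma 4.3** *For $p\le1/20$, every integer $m\ge1$, and every complex $\zeta$,*

$$\sum_{j\le m}\frac{|P_{m+\zeta}(j)|^2}{P_m(j)}\le2\exp\big(12p|\zeta|^2/m\big).$$

**Proof.** Put $y=p/q$, $v=|\zeta|^2/m$, and $s=m+2\,\mathrm{Re}\,\zeta$. The sum equals

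$$q^s\sum_{j\le m}\frac{|\binom{m+\zeta}j|^2}{\binom mj}\,y^j .$$

We use Euler's transformation [AAR99, Theorem 2.2.5],

$${}_2F_1(a,b;c;z)=(1-z)^{c-a-b}\,{}_2F_1(c-a,c-b;c;z).$$

For $j\le m$, the coefficients of $z^j$ on both sides are rational in $c$ and have no pole at $c=-m$. We may therefore equate them at $a=-m-\zeta$, $b=\bar a$, $c=-m$. This gives

$$\frac{|\binom{m+\zeta}j|^2}{\binom mj}=\sum_{r\le j}c_r\binom s{j-r},\qquad c_r=\frac1{r!}\prod_{i<r}\frac{|\zeta+i|^2}{m-i}.$$

The sum in the lemma is thus at most

$$\Big(\sum_{r\le m}c_ry^r\Big)\cdot\Big(q^s\sum_{i\ge0}\Big|\binom si\Big|y^i\Big).$$

For the first factor, use $|\zeta+i|^2\le2m(v+i)$ for $i\le m$, and $\prod_{i<r}(m-i)\ge(m/e)^r$. They give

$$\sum_{r\le m}c_ry^r\le\sum_{r\ge0}\frac{v(v+1)\cdots(v+r-1)}{r!}(2ey)^r=(1-2ey)^{-v}\le e^{9pv}.$$

For the second factor, suppose first that $s\ge0$. Write $(1+y)^s=(1+y)^{\lfloor s\rfloor}(1+y)^{s-\lfloor s\rfloor}$. The Taylor coefficients of the last power have absolute value at most one. Since $q(1+y)=1$, the second factor is at most $1/(1-y)\le2$.

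If $s<0$, the second factor equals $q^s(1-y)^s=(1-2p)^s$. This is at most $e^{3pv}$, because $|s|\le2|\zeta|-m\le v$. □

**Lemma 4.4** *Let $p\le1/20$, $\lambda\ge1000p$, $m\ge1$, and $N\sim\mathrm{Poi}(\lambda m)$. Put $\lambda'=\min(\lambda,1)$ and $\beta=9p/\sqrt{\lambda'}$. Then:*

*(1) $\chi(\nu_N)\le1/10$;*

*(2) $\sigma_j\le\sqrt2\beta^j$ for all $j>m$, and $\tau(\nu_N)\le3\beta^{m+1}$.*

**Proof.** At the rate $\lambda_0=24p$, Lemmas 2.4 and 4.3 give $\chi\le2Ee^{|Z|^2/2}=4$. By the series in Lemma 2.4, raising the rate from $\lambda_0$ to $\lambda$ multiplies every variance by at most $\lambda_0/\lambda$. Hence $\chi\le96p/\lambda$, which proves part (1).

For part (2), let $j>m$ and $\zeta=\sqrt{m/\lambda}\,Z$. We have

$$\Big|\binom{m+\zeta}j\Big|\le\frac{(j+|\zeta|)^j}{j!}\le e^j\Big(1+\frac{|\zeta|}j\Big)^j,$$

and

$$\Big(1+\frac{|\zeta|}j\Big)^2\le2+\frac{2|Z|^2}{\lambda j}\le\frac8{\lambda'}\,e^{|Z|^2/(4j)}.$$

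Since $-\log q\le2p$ and $|\zeta|-m\le|\zeta|^2/(4m)$, we also have $|q^{m+\zeta}|^2\le e^{p|\zeta|^2/m}\le e^{|Z|^2/4}$. Therefore

$$|P_{m+\zeta}(j)|^2\le\Big(\frac{8e^2p^2}{q^2\lambda'}\Big)^je^{|Z|^2/2}\le\beta^{2j}e^{|Z|^2/2}.$$

Taking expectations gives $\sigma_j^2\le2\beta^{2j}$. The hypotheses imply $\beta\le1/2$, so summing over $j>m$ bounds $\tau$. □

### 4.3 Suppressing False Collisions

The next lemma uses the fact that multiplicities are integers.

**Lemma 4.5** *There is a constant $p_0\in(0,1/20]$ with the following property. Suppose that $p\le p_0$ and $dp^5\le1<dp^4$. Put $L=\lceil\log_4(dp^4)\rceil$ and $\lambda=1000L$. Then there are signed measures $\tilde\nu_N$ of mass one, with $\tilde\nu_0=\delta_0$, such that for every integer $m\ge1$ and $N\sim\mathrm{Poi}(\lambda m)$,*

$$E\tilde\nu_N=P_m,\qquad\chi(\tilde\nu_N)\le1/2,\qquad\tau(\tilde\nu_N)=O(d^{-1/2}).$$

**Proof.** Define

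$$\psi(w)=\frac1{2\pi}\int_{-\pi}^\pi e^{(\mathrm i\theta-1)(w-1)}\,d\theta,\qquad H(w)=P_w(2)\big(1-(1-\psi(w))^L\big).$$

Both functions belong to $\mathcal E$ and are real on the real line. The function $\psi$ vanishes at every integer except $1$, and $P_1(2)=0$. So $H$ vanishes at all integers. Set

$$\tilde\nu_N=\nu_N+\widehat H(N)\,(\delta_0-\delta_2).$$

This measure has mass one and mean $P_m$, and $\tilde\nu_0=\delta_0$.

Since $|\mathrm i\theta-1|\le4$, the definitions give

$$|\psi(m+\zeta)|\le e^{-(m-1)+4|\zeta|},\qquad|1-\psi(1+\zeta)|\le4|\zeta|e^{4|\zeta|}\le\tfrac14e^{20|\zeta|}.$$

We also have $|P_{m+\zeta}(2)|\le m^2p^2e^{3|\zeta|}$. Lemma 4.4 applies with $\beta=9p$, and $p^3\le d^{-1/2}$.

*The case $m\ge2$.* The correction does not affect the counts $j>m$, so $\tau(\tilde\nu_N)=O(p^3)$. Expanding the $L$-th power,

$$|H(m+\zeta)|\le m^2p^2\sum_{\ell=1}^L\binom L\ell e^{-\ell m/2+7\ell|\zeta|}.$$

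As $49\ell^2m/\lambda\le\ell m/4$, inequality (1) gives $\|\widehat H(N)\|\le\sqrt2\,m^2p^22^Le^{-m/4}$.

Both $P_m(0)$ and $P_m(2)$ are at least $p^2e^{-m/4}$, and $4^L\le4dp^4\le4/p$. Hence

$$\chi(\tilde\nu_N)\le2\chi(\nu_N)+\frac{4\|\widehat H(N)\|^2}{p^2e^{-m/4}}\le\frac15+32p\,m^4e^{-m/4}.$$

If $p_0$ is small enough, this is at most $1/2$ for all $m$.

*The case $m=1$.* Now $\tilde\nu_N(2)$ is the estimator associated with $P_w(2)(1-\psi(w))^L$. By inequality (1),

$$\|\tilde\nu_N(2)\|\le p^24^{-L}\|e^{23L|\zeta|}\|\le\sqrt2\,p^24^{-L}e^{0.529L}\le\sqrt2\,p^22^{-L}\le\sqrt{2/d}.$$

The counts $j\ge3$ contribute $O(p^3)$ to $\tau$. Finally,

$$\|\widehat H(N)\|\le\|\nu_N(2)\|+\|\tilde\nu_N(2)\|=O(p^2).$$

Thus $\chi(\tilde\nu_N)\le1/5+O(p^4)\le1/2$ for small $p_0$. □

### 4.4 The Upper Bound

**Proof of Theorem 4.1.** Extend $T$ to count vectors as follows. If the multiset $y$ has at least $k$ elements, let $T(y)$ be the mean of $T$ over $k$ draws without replacement from $y$. Otherwise let $T(y)=0$. By Section 2.2, $E\,T(Y)$ is within $1/100$ of the expectation we want.

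We construct an estimator $X$ from a Poisson sample of rate $\lambda=O(\Phi/n)$ such that

$$|EX-E\,T(Y)|\le1/50,\qquad E|X|^2=O(1).$$

*Case 1: $p\le p_0$ and $dp^4\le1$.* Take $\lambda=1000p+\sqrt d\,p^2$ and $X=(\bigotimes_a\nu_{N_a})(T)$. By independence, $EX=E\,T(Y)$. Letters absent from $x$ contribute the fixed factor $\delta_0$.

Since $\lambda'\ge\sqrt d\,p^2$, Lemma 4.4 gives $\chi\le 1/10$ and $\tau=O(d^{-1/2})$ for each of the at most $d$ remaining letters. Lemma 4.2 gives $E|X|^2=O(1)$. Also $\lambda n=O(\Phi)$, because $\sqrt d\,p^2\le1$.

*Case 2: $p\le p_0$ and $dp^5\le1<dp^4$.* Use the same estimator with the measures $\tilde\nu_{N_a}$ of Lemma 4.5. The rate is $O(\log(1+\sqrt d\,p^2))=O(\Phi/n)$.

*Case 3: $dp^5>1$ or $p>p_0$.* Let $X$ be the value of $T$ on the count vector generated by Theorem 3.1. Then $|X|\le1$ and the bias is at most $1/50$. It remains to check that $\Psi=O(\Phi)$.

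If $dp^5>1$, then $\sqrt d\,p^2>d^{1/10}$, so $\Phi=\Omega(nM\log d)=\Omega(\Psi)$. Otherwise $p>p_0$ and $d\le p_0^{-5}$, so $\Psi=O(n)=O(k)$.

In every case, average a sufficiently large constant number of independent copies of $X$. By Chebyshev's inequality, the average is within $1/20$ of $EX$ with probability at least $19/20$. By Markov's inequality, the total sample size is $O(\Phi)$ with probability at least $19/20$, and we give up if it is larger. This proves the first assertion.

For a promise function, let $T$ give the output distribution, as a vector in $\mathbf R^B$, of the algorithm in Lemma 2.3. If $C(x)=\{b\}$, then coordinate $b$ of the expectation exceeds $9/10$ and all other coordinates are below $1/10$. We output the index of the largest coordinate of the estimate. □

## 5 Applications

### 5.1 Polynomial Relations

Eliminating $n$ and $d$ from our bounds gives the following relations between the two models.

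**Theorem 5.1** *Let $C$ be a symmetric problem with $1\le R(C)\le n/2$.*

*(1) If $C$ is a promise function, then $S(C)=O(R(C)^{4/3})$.*

*(2) In general, $S(C)=O(R(C)^2)$.*

*Both bounds are attained up to constant factors, the second by problems with the sunflower property.*

**Proof.** Let $k=R(C)$. As $\Phi$ and $\Psi$ increase with $d$, we may take $d=n$.

For part (1), put $t=k^2/n^{3/2}$. Then $k^{4/3}=nt^{2/3}$ and $M=5+2\log t/\log(n/k)$. Hence $M\log(1+t)=O(t^{2/3})$ for all $t>0$, and Theorem 4.1 applies.

For part (2), suppose first that $k\le\sqrt n/4$. Then $k$ independent positions are distinct except with probability $1/32$, so $S(C)\le k$, as in [BKS01]. Otherwise, Theorem 3.1 gives $S(C)=O(n\log^2(2+k^2/n))=O(k^2)$.

Tightness follows from Theorem 6.1 below with $k=\Theta(n^{3/4})$, and from Theorem 6.3 with $k=\Theta(\sqrt n)$. □

Some restriction on $R(C)$ is necessary in part (1). Exact majority has query complexity at most $n$ and needs $\Omega(n^2)$ samples.

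### 5.2 Numerical Approximation

In additive, relative, and ratio approximation of a real function, the valid answers form an interval. Here $B$ may be any finite set of reals in which the query algorithm gives its answers.

**Theorem 5.2** *Suppose that $B$ is linearly ordered and every $C(x)$ is an interval. If $R(C)\le k$, then $S(C)=O(\Phi\cdot\log\log(|B|+2))$.*

**Proof.** Let $F(b)$ be the probability that the algorithm of Lemma 2.3 outputs a value at most $b$. We estimate all the numbers $F(b)$ from the same samples, using Theorem 4.1 and the median of $O(\log\log(|B|+2))$ repetitions. Each individual estimate is then accurate to $1/10$, except with probability $1/(8\lceil\log_2|B|\rceil)$.

Fix a balanced binary search tree whose leaves are the elements of $B$. Label each internal node by the largest leaf $b$ of its left subtree. Starting from the root, go left exactly when the estimate of $F(b)$ is at least $1/2$. Output the leaf reached.

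Let $C(x)=[l,r]$. If the output is below $l$, the search went left at an ancestor of $l$ with label $b<l$, where $F(b)<1/10$. If it is above $r$, the search went right at an ancestor of $r$ with label $b\ge r$, where $F(b)>9/10$. A union bound over the ancestors of $l$ and $r$ bounds the error by $1/4$. □

## 6 Tightness of the Bounds

In this section we show that both simulations are optimal. We use two consequences of the Chernoff bound.

First, an algorithm that needs at most $\lambda n/2$ samples can be run on a Poisson sample of rate $\lambda$, with additional error $e^{-\lambda n/8}$. Second, a $k$-query algorithm can read each position independently with probability

$$\rho=\frac k{2n},$$

giving up if more than $k$ positions are selected. It gives up with probability at most $e^{-k/6}$.

### 6.1 Decision Problems

**Theorem 6.1** *For all $2\le d\le n$ and $1\le k\le n/2$, there is a symmetric problem with $|A|=d$ and $B=\{0,1\}$ such that $R(C)\le k$ and $S(C)=\Omega(\Phi)$.*

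The hard problem is to detect letters that occur more than $m$ times. We use paired perturbations, as in Paninski's lower bound for uniformity testing [Pan08]. The factor $M$ comes from the choice of $m$.

**Lemma 6.2** *Let $k\ge30$ and $m\ge1$, and put $h=\lceil4\rho^{-(m+1)}\rceil$. Suppose that an integer $r$ satisfies $r\ge2h$, $2r<d$, and $2mr\le n$. Then there is a Boolean problem over $d$ letters with $R(C)\le k$ and*

$$S(C)=\Omega\Big(nm\log\Big(1+\frac{\sqrt r}{10h}\Big)\Big).$$

**Proof.** Designate one letter as blank. The answer must be $0$ if no nonblank letter occurs more than $m$ times. It must be $1$ if at least $h$ nonblank letters do.

Read each position with probability $\rho$, and answer $1$ if some nonblank letter is seen $m+1$ times. The error is at most $e^{-4}+e^{-k/6}<1/10$. Thus $R(C)\le k$.

For the lower bound, arrange $2r$ nonblank letters in $r$ pairs, and fill $n-2mr$ positions with blanks. In the null input, every pair has multiplicities $(m,m)$. In the random alternative, each pair is perturbed independently with probability $\epsilon=2h/r$. A perturbed pair has multiplicities $(m+s,m-s)$, for a uniform sign $s$. At least $h$ pairs are perturbed, except with probability $e^{-h/4}\le e^{-16}$.

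Consider a Poisson sample of rate $\lambda$. Let $L_s$ be the likelihood ratio of a pair with sign $s$ to an unperturbed pair. Under the null input, $E[L_sL_{s'}]=e^{2\lambda ss'/m}$. The $\chi^2$-divergence between the two laws of the whole sample therefore satisfies

$$1+\chi^2=\big(1+\epsilon^2(\cosh(2\lambda/m)-1)\big)^r\le\exp\Big(\frac{2h^2}r\big(e^{2\lambda/m}-1\big)^2\Big).$$

For $\lambda=\frac m2\log(1+\sqrt r/(10h))$, the right side is $e^{0.02}$. The variational distance is then below $0.1$, so no algorithm has error at most $0.4$ on a sample of this rate.

If $\lambda n\ge24$, this implies $S(C)>\lambda n/2$. Otherwise $S(C)\ge1>\lambda n/24$. □

**Proof of Theorem 6.1.** Let $K$ be a large constant.

*Case 1: $k\le Kn/\sqrt d$.* Here $M=O(1)$ and $\Phi=O(k)$. For $k\ge6$, consider distinguishing $0^n$ from inputs with at least $\lceil3n/k\rceil$ ones. This can be done with $k$ queries and needs $\Omega(k)$ samples. For $k<6$, distinguish $0^n$ from $1^n$.

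*Case 2: $k>Kn/\sqrt d$ and $\log d\le40\log(1/\rho)$.* Again $M=O(1)$. Apply Lemma 6.2 with $m=1$ and $r=\lfloor(d-1)/2\rfloor$. Its hypotheses hold for large $K$, and $\sqrt r/h=\Theta(\sqrt d\,k^2/n^2)$. The resulting bound is also $\Omega(k)$, because $\sqrt d\,k^2/n^2\ge k/n$. Hence it is $\Omega(\Phi)$.

*Case 3: $k>Kn/\sqrt d$ and $\log d>40\log(1/\rho)$.* Apply Lemma 6.2 with

$$m=\Big\lfloor\frac{\log d}{10\log(1/\rho)}\Big\rfloor-1,\qquad r=\Big\lfloor\frac{d-1}{2m}\Big\rfloor .$$

Then $m=\Theta(M)$, $h\le5d^{0.1}$, and $r\ge d^{0.9}$. We obtain $S(C)=\Omega(nM\log d)=\Omega(\Phi)$. □

### 6.2 Approximations with the Sunflower Property

Stam [Sta78] proved that the relative entropy of a $W_k$-sample with respect to $k$ independent samples is at most

$$\frac{(d-1)k(k-1)}{2(n-1)(n-k+1)}\le\frac{dk^2}{n^2}.$$

By Pinsker's inequality, every symmetric problem with $R(C)\le k\le n/(4\sqrt d)$ has $S(C)\le k$. A constant factor further on, the cost is already linear in $n$.

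**Theorem 6.3** *There is a constant $K$ such that, whenever $d\le n$ and $Kn/\sqrt d\le k\le n/2$, some symmetric problem over $d$ letters has the sunflower property, $R(C)\le k$, and $S(C)=\Omega(\Psi)$.*

**Proof.** If $\log d>40\log(1/\rho)$, the problem in Case 3 above suffices. Otherwise $M=O(1)$, and we must prove a bound of $\Omega(n\log(dk^2/n^2))$.

*The problem.* We relax the task of naming a letter that occurs exactly twice. Use a blank and the letters $1,\dots,r$, where $r=\lfloor d/8\rfloor$. Let $D(x)\subseteq[r]$ be the set of letters of multiplicity two. Call $x$ *legal* if:

- every letter in $[r]$ has multiplicity $1$, $2$, or $4$, and all other positions are blank;
- $|D(x)|\ge4/\rho^2$;
- at most $1/(200\rho^2)$ letters in $[r]$ have multiplicity four.

Let $B$ consist of all families of nonempty, pairwise intersecting subsets of $[r]$. For legal $x$, the valid answers are the families that contain $D(x)$. For other inputs every answer is valid.

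Suppose that some inputs have pairwise intersecting answer sets. Then the sets $D(x)$ of the legal ones intersect pairwise. They form a family that is valid for all these inputs, which proves the sunflower property.

*The query algorithm.* Read each position with probability $\rho$. If a nonblank letter is seen at least twice, output the family of all sets containing it.

On a legal input, the probability that no letter of $D(x)$ is seen twice is at most $e^{-4}$. The probability that some letter of multiplicity four is seen at least twice is at most $6/200$. With the probability of giving up included, the error is below $1/10$.

*The lower bound.* Put

$$\epsilon=\frac8{\rho^2r}=\Theta\Big(\frac{n^2}{dk^2}\Big),\qquad\lambda=\frac12\log\frac1\epsilon .$$

By taking $K$ large we make $\epsilon$ as small as we wish. Choose the multiplicities $m_1,\dots,m_r$ independently, equal to $2$, $4$, or $1$ with respective probabilities

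$$w_2=\epsilon,\qquad w_4=10^{-5}\epsilon,\qquad w_1=1-w_2-w_4 .$$

Their sum $U$ is at most $n/2$. Fill the other positions with blanks. By the Chernoff and Markov inequalities, the input is legal with probability at least $0.98$.

Suppose that $S(C)\le\lambda n/2$. Then, from a Poisson sample of rate $\lambda$, we can output a family containing $D(x)$ with probability at least $0.6$.

We first remove the information carried by the blanks. Replace their count, whose law given the input is $\mathrm{Poi}(\lambda(n-U))$, by an independent variable with law $\mathrm{Poi}(\lambda(n-EU))$. We have $\mathrm{Var}\,U\le2\epsilon r$, and Pinsker's inequality gives $\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|a-b|/\sqrt b$. The joint law of the input and the sample therefore changes by at most

$$\frac{\lambda\sqrt{2\epsilon r}}{\sqrt{\lambda n/2}}\le\sqrt{\lambda\epsilon}\le0.05 .$$

After this change the success probability is at least $0.55$. Moreover, $m_1,\dots,m_r$ are now independent given the sample.

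Let $\pi_m$ be the mass function of $\mathrm{Poi}(\lambda m)$. For every count $N$,

$$\pi_2(N)=e^{\lambda/2}\sqrt{\pi_1(N)\pi_4(N)} .$$

By the arithmetic–geometric mean inequality,

$$w_2\pi_2(N)\le\frac{\epsilon\,e^{\lambda/2}}{2\sqrt{w_1w_4}}\big(w_1\pi_1(N)+w_4\pi_4(N)\big).$$

The coefficient is $O(\epsilon^{1/4})$, and hence at most one. Thus, whatever the sample, the letters belong to $D(x)$ independently, each with posterior probability at most $1/2$.

Two sets with this posterior law can be coupled so that they are always disjoint. An intersecting family contains at most one of them. The success probability is therefore at most $1/2$, a contradiction. □

In particular, let $d=n$ and $K\sqrt n\le k\le n^{3/4}$. Any procedure that generates a $W_k$-sample to within variational distance $1/5$ needs $\Omega(n\log(k^2/n))$ samples. So the bound $O(k^2/\sqrt n)$ of Theorem 4.1 cannot be obtained by generating such a sample and running the query algorithm on it.

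## 7 Related Work

The closest earlier result is Lemma 4.10 of [BKS01], which gives the two simulations described in the introduction. Variable-oblivious algorithms, general approximation sets, and the sunflower property all come from that paper. We know of no published general variable-oblivious simulation that uses $o(n)$ samples over arbitrary alphabets beyond the birthday range.

The distance between samples of equal size, drawn with and without replacement, was studied by Stam [Sta78] and by Diaconis and Freedman [DF80]. Johnson, Gavalakis, and Kontoyiannis [JGK24] give refinements that depend on the multiplicities. These results tell us when one sample can be substituted for the other unchanged. Our results concern the range in which this substitution fails.

Passing in the opposite direction, to samples with replacement, is easy; see, e.g., Jana, Polyanskiy, and Wu [JPW20]. The general distinction between comparing experiments on tests and comparing them on all statistical tasks is classical [Tor91].

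Both sampling models have been studied for the problem of counting distinct elements, notably by Raskhodnikova, Ron, Shpilka, and Smith [RRSS09] and by Wu and Yang [WY18]. The estimators of Wu and Yang exploit the integrality of the multiplicities, an idea we also use in Lemma 4.5. In the superlinear range, their lower bound has the same form as the case $m=1$ of Lemma 6.2. Those estimators are sums of contributions of individual letters. Theorem 4.1 applies to arbitrary bounded functions of the entire sample.

Unbiased estimators with signed coefficients go back at least to Goodman [Goo49]. Signed mixtures of product distributions appear in finite forms of de Finetti's theorem [KS06]. Lemma 2.4 is the Segal–Bargmann isometry for the Poisson distribution [AKK03], and the root bound used in Lemma 3.2 is from [BSS12, MSS14].

## 8 Discussion and Open Problems

We have considered $k\le n/2$, which is essentially the range of the variable-aware simulation of [BKS01]. Over large alphabets, the worst-case cost rises from $\Theta(n\log^2n)$ at $k=n/2$ to $\Theta(n^2)$ at $k=n$. We have not determined it in between.

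Theorem 5.2 loses a factor of $\log\log|B|$. We do not know whether this loss is necessary. By Theorem 6.3, a proof that removes it would have to use more about intervals than their sunflower property.

Finally, we have counted only samples. The estimator of Section 4 is a signed sum over exponentially many count vectors, and its small variance depends on cancellation within that sum. It would be interesting to know whether every polynomial-time query algorithm for a symmetric decision problem has a polynomial-time variable-oblivious simulation with $O(\Phi)$ samples.
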